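# A weakly closed totally disconnected set with differentiable distance function

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivalent norm on $\ell_1$, uniformly Gâteaux differentiable and locally uniformly convex, is constructed together with an infinite weakly closed set $S$ whose squared distance function is strictly Hadamard differentiable everywhere. Any two distinct points of $S$ are separated by a closed hyperplane lying at a positive distance from $S$, so $S$ is totally disconnected. This answers a question of Jourani, Thibault and Zagrodny in the negative even for weakly closed sets, and shows that reflexivity cannot be removed from their convexity criterion for such sets. In a Banach space with uniformly Gâteaux differentiable norm, no example of this kind has an isolated point.

*Keywords:* Distance function; Moreau envelope; Clarke subdifferential; Uniformly Gâteaux differentiable norm; Weakly closed set

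## 1. Introduction

In 1961 V. Klee [12] proved that weakly closed Tchebyshev sets are convex in a class of Banach spaces that includes Hilbert spaces. Much of the later work on this theme goes through the distance function $d_S$. By an argument of L.P. Vlasov [16] (see also [6]), a nonempty closed set $S$ in a Banach space with strictly convex dual norm is convex as soon as

$$\limsup_{h\to0}\frac{d_S(x+h)-d_S(x)}{\|h\|}=1\quad\text{for all }x\notin S. \tag{1.1}$$

Fréchet differentiability of $d_S$ off $S$ implies (1.1). So does Gâteaux differentiability, provided that nearest points exist. Further links between differentiability of $d_S$ and the geometry of $S$ are studied in [2–4,9,15].

A. Jourani, L. Thibault and D. Zagrodny [10] approached these questions through the Moreau envelope, in spaces whose norm is uniformly Gâteaux differentiable (UG, for short). In such a space, every nonempty closed convex set satisfies

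$$\partial_C d_S^2(x)\ \text{ is a singleton for all }x. \tag{1.2}$$

Just before their Corollary 4.7 they ask whether (1.2) implies convexity in a Banach space with UG norm. That corollary gives a positive answer for *weakly closed* subsets of a Hilbert space, and they observe that it extends to *reflexive* spaces with UG norm.

For sets that are merely norm closed there is an elementary obstruction, for which we claim no novelty. On $\ell_2$ put
$$u(x):=\min_{\|p\|\le1}\Big[1+\sum_i2^{-i}p(i)^2-\langle p,x\rangle\Big].$$
The minimizer is unique, so the concave function $u$ is Gâteaux differentiable. The unit sphere is weakly dense in the ball, so $u=d_A$ off the nonconvex set $A:=\{u\le0\}$. Sets with bounded convex complement, such as $A$, go back to Klee and Asplund [1], and the nonconvex Tchebyshev sets recently constructed by I. Bardamov and Y. Skvortsov [5] are of this type. In infinite dimensions they are weakly dense, so they say nothing about the weakly closed case.

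We show that this case has a negative answer too. Theorem 5.1 gives a UG and locally uniformly convex norm on $\ell_1$, arbitrarily close to the usual one, and an infinite weakly closed set satisfying (1.2) that is totally disconnected even in the weak topology. The set splits into two nonempty parts lying on opposite sides of a slab, and yet $d_S$ is differentiable at the points equidistant from them. As a consequence, a closed subspace of $L_1[0,1]$ is reflexive exactly when the criterion of [10] for weakly closed sets holds under all its equivalent UG norms (Corollary 5.2).

Two positive results, valid in every Banach space with UG norm, limit what such an example can do. If $-d_S^2$ is a Moreau envelope in the sense of [10], then $S$ is convex (Proposition 6.1). A closed set with at least two points that satisfies (1.2) has no isolated point (Proposition 6.2).

The construction borrows three known devices:

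- Adding a point along an unused coordinate of an $\ell_1$-space comes from Klee's discrete Tchebyshev sets [13].
- Smoothing a semiconvex function by inf-convolution is the principle behind the Lasry–Lions regularization [14].
- Smoothing a norm by a compact ellipsoid is standard in renorming theory [8].

The main work, done in Section 4, is to show that the infinitely many added points never close the gaps between earlier ones.

## 2. Preliminaries

All spaces are real. A norm on $X$ is *UG* if
$$\lim_{t\downarrow0}\ \sup_{\|x\|=1}t^{-1}\big(\|x+th\|+\|x-th\|-2\big)=0\quad\text{for all }h\in X.$$
It suffices to check this for a dense set of directions $h$. Every separable Banach space has an equivalent UG norm [8, Section II.6]. A norm is *locally uniformly convex* if $2\|x\|^2+2\|x_j\|^2-\|x+x_j\|^2\to0$ implies $x_j\to x$.

We write $f\,\square\,g(x):=\inf_k[f(x-k)+g(k)]$. The Moreau envelope of $f$ is $e_\lambda f:=f\,\square\,\frac1{2\lambda}\|\cdot\|^2$. For the indicator function $\psi_S$ one has $e_\lambda\psi_S=d_S^2/(2\lambda)$.

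A locally Lipschitz function $f$ is *strictly Hadamard differentiable* at $x$ if there is $x^*\in X^*$ such that
$$\lim_{u\to x,\ t\downarrow0}t^{-1}[f(u+th)-f(u)]=\langle x^*,h\rangle\quad\text{for all }h\in X.$$
The convergence is then uniform for $h$ in compact sets. This property holds exactly when the Clarke subdifferential $\partial_Cf(x)$ is a singleton [7, Proposition 2.2.4].

The following result is used only in Corollary 5.2 and Section 6.

**Theorem 2.1** ([10, Theorems 4.2 and 4.5]). *Let $S$ be a nonempty closed subset of a Banach space with UG norm. Each of the following conditions implies that $S$ is convex:*

(a) *condition (1.1) holds;*

(b) *$d_S$ is Gâteaux differentiable off $S$, and every point has a nearest point in $S$.*

In $\ell_1$, the usual norm is $\|\cdot\|_1$, the unit vectors are $e_1,e_2,\dots$, and the coordinates of $x$ are $x(i)$. We put $E_0:=\{0\}$ and $E_n:=\operatorname{span}\{e_1,\dots,e_n\}$. The coordinate projection onto $E_n$ is denoted by $T_n$.

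## 3. The norm, the set and its distance function

Fix $\varepsilon\in\,]0,1/2000]$ and put $\varepsilon_i:=4^{-i}\varepsilon$. On $\ell_1$ define
$$\nu(x):=\Big(\|x\|_1^2+\sum_i\varepsilon_i^2x(i)^2\Big)^{1/2},\qquad q(k):=\sum_i\frac{k(i)^2}{\varepsilon_i^2}\in[0,+\infty],$$
$$\|x\|:=\big(\nu^2\,\square\,q\big)(x)^{1/2}. \tag{3.1}$$
The function $q$ is lower semicontinuous, and $|k(i)|\le\varepsilon_i\sqrt{q(k)}$. Its sublevel sets are therefore compact, and the infimum in (3.1) is attained.

**Lemma 3.1.** *Formula (3.1) defines a UG and locally uniformly convex norm, and $(1+\varepsilon)^{-1}\|x\|_1\le\|x\|\le(1+\varepsilon)\|x\|_1$.*

**Proof.** The function $\nu^2\,\square\,q$ is convex, even and $2$-homogeneous, so its square root is a seminorm. The bounds follow from $\|x\|\le\nu(x)$ and $\|x\|_1\le\nu(x-k)+\varepsilon\sqrt{q(k)}$.

Let $h$ be finitely supported, and let $k$ attain the infimum at $x$. Testing with $k\pm th$ gives
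$$\|x+th\|^2+\|x-th\|^2\le2\|x\|^2+2t^2q(h).$$
For $\|x\|=1$ we get $\|x+th\|+\|x-th\|\le2\sqrt{1+t^2q(h)}$, so the norm is UG.

Finally, take optimal decompositions $x=w+k$ and $x_j=w_j+k_j$. Then $2\|x\|^2+2\|x_j\|^2-\|x+x_j\|^2$ is at least
$$(\|w\|_1-\|w_j\|_1)^2+\sum_i\varepsilon_i^2\big(w(i)-w_j(i)\big)^2+q(k-k_j).$$
If this tends to $0$, then $k_j\to k$, $w_j\to w$ coordinatewise, and $\|w_j\|_1\to\|w\|_1$. Hence $x_j\to x$. □

The next lemma reduces differentiability of the squared distance for $\|\cdot\|$ to a midpoint inequality for $\nu$.

**Lemma 3.2.** *Let $S\subset\ell_1$ be nonempty and put $\varphi(x):=\inf_{s\in S}\nu(x-s)^2$. Assume that*
$$2\varphi(x)\le\varphi(x+k)+\varphi(x-k)+q(k)\quad\text{for all }x,k\in\ell_1. \tag{3.2}$$
*Then $d_S^2$, computed with the norm (3.1), is strictly Hadamard differentiable on $\ell_1$.*

**Proof.** We have $d_S^2=\varphi\,\square\,q$, and the infimum is attained. If $m+k$ and $m-k$ both attain it at $x$, then (3.2) and the parallelogram identity for $q$ give
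$$2[\varphi(x-m)+q(m)]\le2d_S^2(x)-q(k).$$
This forces $k=0$, so there is a unique minimizer $m_x$. If $x_j\to x$, the points $m_{x_j}$ stay in a compact set and each of their cluster points is a minimizer for $x$. Thus $x\mapsto m_x$ is continuous.

For finitely supported $h$ put $A_u(h):=2\sum_i\varepsilon_i^{-2}m_u(i)h(i)$. Testing with $m_u+th$ gives
$$d_S^2(u+th)\le d_S^2(u)+tA_u(h)+t^2q(h).$$
Exchanging the roles of $u$ and $u+th$, we obtain for $t>0$
$$A_{u+th}(h)-tq(h)\le t^{-1}\big[d_S^2(u+th)-d_S^2(u)\big]\le A_u(h)+tq(h).$$
Both bounds tend to $A_x(h)$ as $u\to x$ and $t\downarrow0$. Since $d_S^2$ is locally Lipschitz, $A_x$ extends to a continuous linear functional and the limit extends to all $h\in\ell_1$. □

We now build a set by enforcing (3.2) one instance at a time. Consider the quadruples $(x,k,i,j)$ in which $x,k$ are finitely supported vectors with rational coordinates and $i,j\ge0$ are integers. List them as $(x_n,k_n,i_n,j_n)_{n\ge1}$, so that each occurs infinitely often and
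$$x_n,k_n\in E_{n-1},\qquad i_n,j_n\le n-1.$$
This can be arranged by inserting $(0,0,0,0)$ whenever needed. Put $s_0:=0$. Recursively, with $a_n:=s_{i_n}$ and $b_n:=s_{j_n}$, put
$$r_n:=\frac1n+\left(\frac{\nu(x_n+k_n-a_n)^2+\nu(x_n-k_n-b_n)^2+q(k_n)}2\right)^{1/2},\qquad s_n:=x_n+r_ne_n. \tag{3.3}$$
These points are distinct. Let
$$S_n:=\{s_0,\dots,s_n\}\subset E_n,\qquad S:=\operatorname{cl}\{s_n:n\ge0\},$$
where the closure is taken in norm.

**Proposition 3.1.** *For the norm (3.1), the function $d_S^2$ is strictly Hadamard differentiable on $\ell_1$.*

**Proof.** We have $\varphi(x_n)\le(1+\varepsilon_n^2)r_n^2$. Letting $n\to\infty$ along the occurrences of a fixed quadruple gives
$$2\varphi(x)\le\nu(x+k-s_i)^2+\nu(x-k-s_j)^2+q(k).$$
The infimum over $i,j$ yields (3.2) for finitely supported rational $x,k$. Every $k$ with $q(k)<\infty$ is a limit of such vectors along which $q$ tends to $q(k)$. Since $\varphi$ is continuous, (3.2) holds in general, and Lemma 3.2 applies. □

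## 4. Partition of the set at a given scale

Throughout this section a scale $M>0$ is fixed. We divide the points $s_n$ into classes whose mutual distances are at least $9M/10$, and then locate each class.

The difficulty is that $r_n$ may be smaller than the distance from $x_n$ to $S_{n-1}$, and these small losses recur infinitely often. We control them with a cost attached to *pairs* of points. The cost is semiconcave in each point of the pair, which lets the term $q(k_n)$ in (3.3) absorb the loss.

For $i\ge1$ put
$$\gamma_i:=1-2^{-i},\qquad\mu_i:=3\varepsilon_iM,\qquad L_i:=2^{i+4}\mu_i .$$
Let $H_i(t):=|t|$ if $|t|\ge\mu_i$, and $H_i(t):=(t^2+\mu_i^2)/(2\mu_i)$ otherwise. For real arguments define
$$\rho_i(t):=\gamma_i\big(L_i+H_i(|t|-L_i)\big)+3\mu_i,\qquad\kappa_i(t):=\mu_i^{-1}\max\{|t|-\mu_i,0\}^2,$$
$$Q_i(a,b;y):=\inf_{t\in\mathbb R}\big[\rho_i(t-a)+\gamma_{i+1}|t-b|+\kappa_i(t-y)\big].$$
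The function $\rho_i$ is even and $\gamma_i$-Lipschitz, and
$$\gamma_i|t|+3\mu_i\le\rho_i(t)\le\gamma_i|t|+\rho_i(0),\qquad\kappa_i(t)\ge2|t|-3\mu_i. \tag{4.1}$$
Its essential feature is that it *decreases* as $t$ leaves the origin:
$$\rho_i(t)=\rho_i(0)-\gamma_i|t|\quad\text{for }|t|\le L_i-\mu_i. \tag{4.2}$$
Since $\rho_i(0)\le2^{i+6}\mu_i=192\,\varepsilon M2^{-i}$, we also have
$$\sum_i\rho_i(0)\le M/10. \tag{4.3}$$

For $a,b,y\in E_n$ put
$$R_n(y):=\sum_{i\le n}\rho_i(y(i)),\qquad K_n(a,b;y):=\sum_{i\le n}Q_i\big(a(i),b(i);y(i)\big).$$
For $y\in\ell_1$ put $|y|_\gamma:=\sum_i\gamma_i|y(i)|$.

**Definition 4.1.** A function $f:E_n\to\mathbb R$ is *admissible* if it is $\gamma_{n+1}$-Lipschitz for $\|\cdot\|_1$ and
$$f(x+k)+f(x-k)\le2f(x)+4\sum_{i\le n}k(i)^2/\mu_i\quad\text{for all }x,k\in E_n.$$

**Lemma 4.1.** *For $a,b,w,y\in E_n$ the following hold:*

(a) *$R_n$, $K_n(\cdot,b;y)$ and $K_n(a,\cdot\,;y)$ are admissible.*

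(b) *$K_n(a,b;y)\ge R_n(a-b)$, with equality if $|y(i)-b(i)|\le\mu_i$ for all $i\le n$.*

(c) *$Q_i(a(i),b(i);y(i))\ge\gamma_i\big(|a(i)-y(i)|+|b(i)-y(i)|\big)$ for all $i\le n$.*

(d) *$K_n(w,w;y)\ge R_n(w-y)+|w-y|_\gamma$.*

(e) *$K_n(w,w;y)+K_n(a,b;y)\ge R_n(w-a)+R_n(w-b)$.*

**Proof.** It suffices to work in one coordinate $i$. We drop the index and write $\beta:=\gamma_{i+1}$ and $\delta:=\beta-\gamma=2^{-i-1}$.

(a) The Lipschitz bounds are immediate. The second differences of $H$ and $\kappa$ with step $\tau$ are at most $\tau^2/\mu$ and $2\tau^2/\mu$, respectively. Upper bounds on second differences pass to pointwise infima. Since $H(|t|-L)=\min\{H(t-L),H(t+L)\}$, the bound $\tau^2/\mu$ holds for $\rho$, and hence for $Q(\cdot,b;y)$. The substitution $t=b+t'$ gives the bound $3\tau^2/\mu$ for $Q(a,\cdot\,;y)$.

(b) We have $\rho(t-a)+\beta|t-b|\ge\rho(b-a)$. For the equality take $t=b$.

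(c) By (4.1), the expression defining $Q$ is at least $\gamma|t-a|+\gamma|t-b|+2|t-y|$.

(d), (e) We claim that for all reals $w,b,t,y$,
$$\gamma|t-w|+\rho(w-b)\le\beta|t-b|+\kappa(t-y)+Q(w,w;y). \tag{4.4}$$
If $|w-b|\le L-\mu$, then by (4.2) the left side is at most $\rho(0)+\gamma|t-b|$. Since $Q(w,w;y)\ge\rho(0)$ by (b), the claim holds in this case.

Suppose $|w-b|>L-\mu$. Take any $t'\in\mathbb R$ and put $\omega:=|t-t'|$. The left side of (4.4) is at most
$$\rho(t'-w)+\gamma\big(|t'-w|+|t-b|\big)+2\gamma\omega .$$
Moreover,
$$|t'-w|+|t-b|\ge L-\mu-\omega,\qquad\kappa(t-y)+\kappa(t'-y)\ge2\omega-6\mu.$$
Hence the quantity
$$\beta|t-b|+\kappa(t-y)+\big[\rho(t'-w)+\beta|t'-w|+\kappa(t'-y)\big]$$
exceeds the left side of (4.4) by at least
$$\delta(L-\mu)-6\mu+(2-2\gamma-\delta)\omega.$$
This is nonnegative because $\delta L=8\mu$ and $2-2\gamma=4\delta$. The infimum over $t'$ gives (4.4).

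Taking $t=b=y$ in (4.4) yields (d). For (e), combine (4.4) with $\rho(w-a)\le\rho(t-a)+\gamma|t-w|$ and take the infimum over $t$. □

The formula for $r_n$ enters this section only through the next lemma.

**Lemma 4.2.** *Let $n\ge1$ and assume $\gamma_nr_n<M$. Then $|k_n(i)|\le\mu_i$ for all $i$, and every admissible $f$ on $E_{n-1}$ satisfies*
$$\begin{aligned}f(x_n)+\gamma_nr_n&\ge\tfrac12\big[f(x_n+k_n)+\gamma_n\|x_n+k_n-a_n\|_1\big]\\&\quad+\tfrac12\big[f(x_n-k_n)+\gamma_n\|x_n-k_n-b_n\|_1\big]\\&\ge\min\{f(a_n),f(b_n)\}.\end{aligned}$$

**Proof.** Since $\gamma_n\ge1/2$, we have $r_n<2M$. Thus $q(k_n)\le2r_n^2<9M^2$, which gives the first assertion.

Let $m$ be the average of $\|x_n+k_n-a_n\|_1$ and $\|x_n-k_n-b_n\|_1$. By (3.3), $r_n^2\ge m^2+q(k_n)/2$. Using $\mu_i\ge32M\varepsilon_i^2$, we get
$$\gamma_n(r_n-m)\ge\frac{q(k_n)}{4(r_n+m)}\ge\frac{q(k_n)}{16M}\ge2\sum_i\frac{k_n(i)^2}{\mu_i}.$$
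The first inequality now follows from the bound on the second differences of $f$. The second follows from its Lipschitz property. □

**Definition 4.2.** A pair $(a,b)\in S_n\times S_n$ is *$n$-active* at $y\in E_n$ if $K_n(a,b;y)<M$. For $n\ge1$, a point $c\in S_{n-1}$ is a *neighbor* of $s_n$ if
$$\gamma_nr_n+R_{n-1}(x_n-c)<M.$$

These two notions are related as follows.

**Lemma 4.3.** *Let $n\ge1$, $c\in S_{n-1}$ and $y\in E_{n-1}$.*

(a) *If $c$ is a neighbor of $s_n$ and $y\in\{x_n,\,x_n+k_n,\,x_n-k_n\}$, then some pair $(c,p)$ is $(n-1)$-active at $y$.*

(b) *If $(s_n,c)$ is $n$-active at $z=y+te_n$, then $c$ is a neighbor of $s_n$, and some $p\in S_{n-1}$ satisfies*
$$K_n(s_n,c;z)\ge K_{n-1}(p,c;y)+\gamma_n(|t|-t).$$
*In particular, $(p,c)$ is $(n-1)$-active at $y$. The same holds with $(c,s_n)$ and $(c,p)$ in place of $(s_n,c)$ and $(p,c)$.*

**Proof.** (a) We have $\gamma_nr_n<M$, so Lemmas 4.2 and 4.1(b) give $K_{n-1}(c,x_n;y)=R_{n-1}(x_n-c)$. Apply Lemma 4.2 to $f=K_{n-1}(c,\cdot\,;y)$.

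(b) By Lemma 4.1(c) in the last coordinate,
$$M>K_n(s_n,c;z)\ge K_{n-1}(x_n,c;y)+\gamma_nr_n+\gamma_n(|t|-t).$$
Lemma 4.1(b) shows that $c$ is a neighbor of $s_n$. Lemma 4.2, applied to $f=K_{n-1}(\cdot,c;y)$, provides $p$. The other order is treated in the same way. □

We can now form the classes. The key point is that a new point never joins two existing classes.

**Proposition 4.1.** *The set $\{s_n:n\ge0\}$ has a partition into classes with the following properties:*

(i) *For $n\ge1$, every neighbor of $s_n$ lies in the class of $s_n$. If $s_n$ has no neighbor, its class does not meet $S_{n-1}$.*

(ii) *For $n\ge0$ and $z\in E_n$, all members of all pairs that are $n$-active at $z$ lie in one class.*

**Proof.** We assign the points to classes successively. Property (ii) is trivial for $n=0$. Suppose $S_{n-1}$ has been partitioned so that (ii) holds for $n-1$.

By Lemma 4.3(a) with $y=x_n$, all neighbors of $s_n$ lie in one class. Put $s_n$ in that class, or in a new class if it has no neighbor. This gives (i).

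Let $z=y+te_n$ with $y\in E_{n-1}$. Call a pair *old* if both members are in $S_{n-1}$, and *mixed* if exactly one is. An old pair that is $n$-active at $z$ is $(n-1)$-active at $y$. For a mixed pair that is $n$-active at $z$, Lemma 4.3(b) shows that its member $c\in S_{n-1}$ lies in the class of $s_n$ and belongs to a pair that is $(n-1)$-active at $y$. By induction, the members of all old and mixed pairs that are $n$-active at $z$ lie in one class.

The only remaining case is that $(s_n,s_n)$ and an old pair $(a,b)$ are both $n$-active at $z$. Lemma 4.1(c) and (e) then give
$$\begin{aligned}2M&>K_{n-1}(x_n,x_n;y)+K_{n-1}(a,b;y)+2\gamma_n\big(|r_n-t|+|t|\big)\\&\ge R_{n-1}(x_n-a)+R_{n-1}(x_n-b)+2\gamma_nr_n.\end{aligned}$$
So $a$ or $b$ is a neighbor of $s_n$, and (ii) follows. □

If $a,b\in S_n$ lie in different classes, then (ii) and Lemma 4.1(b) yield
$$R_n(a-b)=K_n(a,b;b)\ge M. \tag{4.5}$$
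By (4.1) and (4.3), this implies $\|a-b\|_1\ge9M/10$. Consequently, **$S$ is the disjoint union of the closures $\overline C$ of the classes.**

The *index* of a class $C$ is the least $m$ with $s_m\in C$. If $m\ge1$ is the index of a class, then
$$\gamma_mr_m\ge9M/20. \tag{4.6}$$
Indeed, suppose $\gamma_mr_m<M$. Lemma 4.2 with $f=R_{m-1}(\cdot-x_m)$ gives $c\in S_{m-1}$ such that $R_{m-1}(c-x_m)\le M/10+\gamma_mr_m$. Since $c$ is not a neighbor of $s_m$, we get $2\gamma_mr_m+M/10\ge M$.

To pass from gaps in norm to gaps in the weak topology, we bound certain weakly continuous functions from below on a whole class.

**Proposition 4.2.** *Let $C$ be a class that meets $S_N$. Let $F:E_N\to\mathbb R$ be admissible and $1$-Lipschitz for $|\cdot|_\gamma$. For $i>N$, let $g_i$ be reals with $|g_i|\le\gamma_i$, and with $g_i=\gamma_i$ whenever $s_i\in C$. Then the function*
$$G(x):=F(T_Nx)+\sum_{i>N}g_ix(i)$$
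*satisfies $\inf_{\overline C}G\ge\min_{C\cap S_N}G-M/10$.*

**Proof.** The function $G$ is $1$-Lipschitz for $|\cdot|_\gamma$, and its restriction to $E_n$ is admissible for $n\ge N$. For such $n$ and for $y\in E_n$ put
$$\theta_n:=\min_{C\cap S_N}G-\sum_{i\le n}\rho_i(0),\qquad\Delta_n(y):=\min_{a\in C\cap S_n}R_n(y-a).$$
We prove the following two statements by induction on $n\ge N$. By (4.3), the first one implies the proposition.

- $(A_n)$: $G\ge\theta_n$ on $C\cap S_n$.
- $(B_n)$: if $a,b\in C\cap S_n$ and $(a,b)$ is $n$-active at $z$, then $G(z)+K_n(a,b;z)-\Delta_n(z)\ge\theta_n$.

Statement $(A_N)$ is clear. Statement $(B_N)$ follows by combining
$$G(z)\ge G(b)-|z-b|_\gamma,\qquad K_N(a,b;z)\ge|z-a|_\gamma+|z-b|_\gamma,$$
$$\Delta_N(z)\le|z-a|_\gamma+\sum_{i\le N}\rho_i(0).$$
Now let $n>N$ and assume $(A_{n-1})$ and $(B_{n-1})$.

*Proof of $(A_n)$.* We may assume $s_n\in C$. Since $C$ meets $S_{n-1}$, the point $s_n$ has a neighbor $c\in C$. Let $y=x_n\pm k_n$. By Lemma 4.3(a), some pair $(c,p)$ is $(n-1)$-active at $y$, and $p\in C$ by Proposition 4.1. Hence $(B_{n-1})$ gives
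$$G(y)\ge\theta_{n-1}+\Delta_{n-1}(y)-M. \tag{4.7}$$
We deduce that
$$G(y)+\gamma_n\|y-b\|_1\ge\theta_{n-1}\quad\text{for every }b\in S_{n-1}. \tag{4.8}$$
For $b\in C$ this follows from $(A_{n-1})$ and the Lipschitz property of $G$. For $b\notin C$, (4.5) gives $\Delta_{n-1}(b)\ge M$. Thus $\Delta_{n-1}(y)\ge M-\gamma_n\|y-b\|_1$, and (4.7) applies.

The first inequality of Lemma 4.2, together with (4.8), now yields
$$G(s_n)=G(x_n)+\gamma_nr_n\ge\theta_{n-1}\ge\theta_n.$$

*Proof of $(B_n)$.* If $a=b=s_n$, Lemma 4.1(d) and $(A_n)$ give
$$G(z)+K_n(s_n,s_n;z)-\Delta_n(z)\ge G(z)+|z-s_n|_\gamma\ge G(s_n)\ge\theta_n.$$

Otherwise write $z=y+te_n$ with $y\in E_{n-1}$. We claim that there is a pair $(a',b')$ of points of $C$, $(n-1)$-active at $y$, such that
$$G(z)+K_n(a,b;z)\ge G(y)+K_{n-1}(a',b';y)+\gamma_n|t|. \tag{4.9}$$
If $(a,b)$ is old, take $(a',b')=(a,b)$ and use Lemma 4.1(c) with $|g_n|\le\gamma_n$. If it is mixed, then $s_n\in C$, so $G(z)=G(y)+\gamma_nt$. In that case take the pair given by Lemma 4.3(b), whose members lie in $C$ by Proposition 4.1.

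On the other hand, (4.1) gives
$$\Delta_n(z)\le\Delta_{n-1}(y)+\gamma_n|t|+\rho_n(0).$$
Subtracting this from (4.9) and applying $(B_{n-1})$ proves $(B_n)$. □

## 5. Weak closedness and separation by hyperplanes

Giving a sign to each class turns Proposition 4.2 into a supply of linear functionals whose values on $S$ omit an interval.

**Lemma 5.1.** *Fix $M>0$ and an integer $N\ge0$. There is a linear functional $g$ on $\ell_1$, vanishing on $E_N$ and satisfying $|g|\le\|\cdot\|_1$, such that for each class $C$ at scale $M$, with index $m$:*

(a) *if $m\le N$, then $g\le M/10$ on $\overline C$;*

(b) *if $m>N$, then $|g|\ge7M/20$ on $\overline C$;*

(c) *if $m=N+1$, then $g\ge7M/20$ on $\overline C$.*

**Proof.** Put $g:=0$ on $E_N$, and put $\sigma_C:=-1$ for every class of index at most $N$. For $n>N$ proceed recursively. Let $C$ be the class of $s_n$. If $n$ is its index, put $\sigma_C:=1$ when $g(x_n)\ge0$ and $\sigma_C:=-1$ otherwise. This makes sense because $x_n\in E_{n-1}$. In every case put $g(e_n):=\sigma_C\gamma_n$.

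For (a), apply Proposition 4.2 with $F=0$ and $G=-g$. If $m>N$, apply it with $m$ in place of $N$ and $G=\sigma_Cg$. Here $C\cap S_m=\{s_m\}$, and (4.6) gives
$$G(s_m)=|g(x_m)|+\gamma_mr_m\ge9M/20.$$
Thus $\sigma_Cg\ge7M/20$ on $\overline C$. When $m=N+1$ we have $g(x_m)=0$, so $\sigma_C=1$. □

We come to the main result.

**Theorem 5.1.** *For every $\varepsilon>0$ there are a UG and locally uniformly convex norm $\|\cdot\|$ on $\ell_1$, with $(1+\varepsilon)^{-1}\|\cdot\|_1\le\|\cdot\|\le(1+\varepsilon)\|\cdot\|_1$, and an infinite set $S\subset\ell_1$ such that:*

(a) *$d_S^2$, and hence every Moreau envelope $e_\lambda\psi_S$, is strictly Hadamard differentiable at every point;*

(b) *$S$ is weakly closed;*

(c) *any two distinct points of $S$ lie on opposite sides of a closed hyperplane whose distance from $S$ is positive.*

*In particular, $S$ satisfies (1.2), is not convex, and is totally disconnected in both the norm and the weak topology.*

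**Proof.** We may assume $\varepsilon\le1/2000$. Take the norm and the set of Section 3. By Lemma 3.1 and Proposition 3.1, only (b) and (c) remain.

(b) Let $u\notin S$. Work at the scale $M:=\inf_{s\in S}\|u-s\|_1>0$, and choose $N$ with $\|u-T_Nu\|_1\le M/10$. The function
$$G(x):=R_N(T_Nx-T_Nu)+\sum_{i>N}\gamma_ix(i)$$
is weakly continuous, and $G(u)\le M/5$ by (4.3). For $s\in S_N$, (4.1) gives
$$G(s)\ge\tfrac12\|s-T_Nu\|_1\ge9M/20.$$
By Proposition 4.2, $G\ge7M/20$ on the closure of every class of index at most $N$.

The functional $g$ of Lemma 5.1 satisfies $|g|\ge7M/20$ on the closures of all other classes, while $|g(u)|\le M/10$. Therefore
$$\{x:\ G(x)<7M/20,\ |g(x)|<7M/20\}$$
is a weakly open neighborhood of $u$ that does not meet $S$.

(c) Let $u\ne v$ be points of $S$ and put $\eta:=\|u-v\|_1/10$. Choose $n$ with $\|u-T_nu\|_1\le\eta$ and $\|v-T_nv\|_1\le\eta$. Work at the scale
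$$M:=\min\{\eta,\gamma_1r_1,\dots,\gamma_nr_n\}.$$
None of $s_1,\dots,s_n$ has a neighbor, so the points of $S_n$ lie in distinct classes.

Let $C$ be a class of index $m$ and put $N:=\max\{m,n\}$. Then $C\cap S_N=\{s_m\}$. Given $w\in\overline C$, apply Proposition 4.2 with $g_i=\gamma_i$ and
$$F(y):=-\sum_{i\le N}\gamma_i\operatorname{sign}\big(w(i)-s_m(i)\big)\big(y(i)-s_m(i)\big).$$
We obtain
$$-M/10\le G(w)\le-\tfrac12\|T_Nw-s_m\|_1+\|w-T_Nw\|_1,$$
and hence
$$\|w-s_m\|_1\le3\|w-T_nw\|_1+M/5.$$
If both $u$ and $v$ belonged to $\overline C$, this would give $\|u-v\|_1\le8\eta$, which is false.

So $u$ and $v$ lie in the closures of different classes, say with indices $m<m'$, respectively. Lemma 5.1 with $N=m'-1$ provides $g$ such that
$$g(u)\le M/10,\qquad g(v)\ge7M/20,\qquad g(S)\cap\,]M/10,\,7M/20[\,=\emptyset.$$
The hyperplane $\{g=M/5\}$ has the required properties. □

The example transfers to larger spaces.

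**Corollary 5.1.** *Let $X$ be a Banach space that admits an equivalent UG norm and contains a complemented copy of $\ell_1$. Then, for some equivalent UG norm, $X$ contains an infinite set with properties (a)–(c) of Theorem 5.1.*

**Proof.** Identify $X$ with $\ell_1\times Z$, where $Z$ carries a UG norm. The norm $(\|x\|^2+\|z\|^2)^{1/2}$ is UG, being the $\ell_2$-sum of two UG norms. The set $S\times\{0\}$ has properties (b) and (c), and its squared distance function is $d_S^2(x)+\|z\|^2$. □

**Corollary 5.2.** *For a closed subspace $X$ of $L_1[0,1]$, the following are equivalent:*

(a) *$X$ is reflexive;*

(b) *under every equivalent UG norm on $X$, each nonempty weakly closed set satisfying (1.2) is convex.*

**Proof.** In a reflexive space, every point has a nearest point in each nonempty weakly closed set. So (a) implies (b) by Theorem 2.1(b).

By a theorem of Kadec and Pełczyński [11], every nonreflexive closed subspace of $L_1[0,1]$ contains a complemented copy of $\ell_1$. Since $X$ is separable, Corollary 5.1 then shows that (b) fails. □

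## 6. Properties that persist without reflexivity

In Hilbert space, [10, Corollary 4.7(d)] gives a second convexity criterion, namely that $-d_S^2$ be a Moreau envelope. Unlike the criterion for weakly closed sets, this one needs no reflexivity.

**Proposition 6.1.** *Let $S$ be a nonempty closed subset of a Banach space with UG norm. Suppose that $-d_S^2=e_\lambda f$, where $f\ge-\alpha\|\cdot\|^2-\beta\|\cdot\|-c$ for some $\alpha,\beta,c\ge0$, and $\lambda>0$ satisfies $2\alpha\lambda<1$. Then $S$ is convex.*

**Proof.** Fix $x\notin S$ and a minimizing sequence $(z_j)$ for $e_\lambda f(x)$. It is bounded, so we may assume $\|x-z_j\|\to r$. There are $\eta_j\downarrow0$ such that, for all $y$,
$$d_S^2(y)\ge d_S^2(x)+\frac{\|x-z_j\|^2-\|y-z_j\|^2}{2\lambda}-\eta_j. \tag{6.1}$$
Using the triangle inequality and letting $j\to\infty$, we get
$$d_S^2(y)\ge d_S^2(x)-\frac r\lambda\|y-x\|-\frac1{2\lambda}\|y-x\|^2.$$
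Take $y=x+t(s-x)$ with $s\in S$ and $t\in\,]0,1[$, so that $d_S(y)\le(1-t)\|s-x\|$. Letting $\|s-x\|\to d_S(x)$ and then $t\downarrow0$ gives $r\ge\lambda d_S(x)>0$.

Now choose $t_j\downarrow0$ with $\eta_j/t_j\to0$, and put $y_j:=x+t_j(z_j-x)$. By (6.1),
$$\liminf_j\frac{d_S^2(y_j)-d_S^2(x)}{\|y_j-x\|}\ge\frac r\lambda\ge2d_S(x).$$
Thus (1.1) holds, and Theorem 2.1(a) applies. □

The last result shows that "totally disconnected" in Theorem 5.1 cannot be strengthened to "discrete" or "countable", for any Banach space with UG norm.

**Proposition 6.2.** *Let $S$ be a closed set with at least two points in a Banach space with UG norm. If $d_S$ is Gâteaux differentiable off $S$, then $S$ has no isolated point. In particular, $S$ is uncountable.*

**Proof.** Suppose, after a translation, that $0$ is isolated in $S$. Put $B:=S\setminus\{0\}$, $\delta:=d_B(0)>0$ and $\eta:=\delta/20$. Choose $b_0\in B$ with $\|b_0\|\le\delta+\eta$, and put $h:=b_0/\|b_0\|$. Then
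$$\delta-t\le d_B(th)\le\delta+\eta-t\quad\text{for }t\in[0,\delta]. \tag{6.2}$$
Since the norm is UG, there is $\sigma>0$, with $\eta/\sigma$ an integer, such that
$$\|v+\sigma h\|+\|v-\sigma h\|\le2\|v\|+\sigma/8\quad\text{whenever }\|v\|\ge\delta/2. \tag{6.3}$$

Fix $t\in[2\eta,4\eta]$ and $b\in B$ with $\|th-b\|\le d_B(th)+\sigma/16$. Since $\|th\|<d_B(th)$, some $x\in[th,b]$ satisfies $\|x\|=d_B(x)=d_S(x)$. This common value is at least $\delta/2$, and
$$\|x\|-\|x-th\|\ge\delta-\|th-b\|\ge t/4.$$
By convexity, the derivative of the norm at $x$ in the direction $h$ is at least $1/4$. The same is true for $d_S$, because $d_S\le\|\cdot\|$ with equality at $x$.

Take $b_j\in B$ with $\|x-b_j\|\to d_B(x)$. For $0<\tau\le\sigma$, convexity gives
$$\liminf_j\frac{\|x-b_j+\sigma h\|-\|x-b_j\|}{\sigma}\ge\frac{d_S(x+\tau h)-d_S(x)}\tau .$$
Letting $\tau\downarrow0$ shows that the left side is at least $1/4$. Then (6.3) yields $d_B(x-\sigma h)\le d_B(x)-\sigma/8$. It follows that
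$$d_B((t-\sigma)h)\le\|th-x\|+d_B(x-\sigma h)\le\|th-b\|-\sigma/8<d_B(th).$$
Iterating from $t=4\eta$ gives $d_B(2\eta h)<d_B(4\eta h)\le\delta-3\eta$, which contradicts (6.2). Uncountability follows from Baire's theorem. □

**Remark 6.1.** By Theorem 2.1(b), some points have no nearest point in the set of Theorem 5.1, so it is not a Tchebyshev set. The proof of Theorem 5.1 uses both the particular norm (3.1) and the $\ell_1$ structure. It does not decide whether a nonconvex weakly closed set satisfying (1.2) exists for every equivalent UG norm on $\ell_1$, or for some equivalent UG norm on $c_0$.

## References

[1] E. Asplund, Čebyšev sets in Hilbert space, Trans. Amer. Math. Soc. 144 (1969) 235–240.

[2] V.S. Balaganskii, Fréchet differentiability of the distance function and the structure of sets, Math. Notes 44 (1988) 879–885.

[3] V.S. Balaganskii, Necessary conditions for differentiability of distance functions, Math. Notes 72 (2002) 752–756.

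[4] V.S. Balaganskii, L.P. Vlasov, The problem of convexity of Chebyshev sets, Russian Math. Surveys 51 (1996) 1127–1190.

[5] I. Bardamov, Y. Skvortsov, Nonconvex Chebyshev sets in real Hilbert spaces, arXiv:2612.13653, 2026.

[6] J.M. Borwein, S.P. Fitzpatrick, J.R. Giles, The differentiability of real functions on normed linear space using generalized subgradients, J. Math. Anal. Appl. 128 (1987) 512–534.

[7] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

[8] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, 1993.

[9] S. Dutta, Generalized subdifferential of the distance function, Proc. Amer. Math. Soc. 133 (2005) 2949–2955.

[10] A. Jourani, L. Thibault, D. Zagrodny, Differential properties of the Moreau envelope, J. Funct. Anal. 266 (2014) 1185–1237.

[11] M.I. Kadec, A. Pełczyński, Bases, lacunary sequences and complemented subspaces in the spaces $L_p$, Studia Math. 21 (1962) 161–176.

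[12] V. Klee, Convexity of Chebyshev sets, Math. Ann. 142 (1961) 292–304.

[13] V. Klee, Dispersed Chebyshev sets and coverings by balls, Math. Ann. 257 (1981) 251–260.

[14] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986) 257–266.

[15] T. Nath, Differentiability of distance function and the proximinal condition implying convexity, arXiv:1504.07292, 2015.

[16] L.P. Vlasov, Almost convexity and Chebyshev sets, Math. Notes 8 (1970) 776–779.
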